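# From Full Rank to Half Rank: A Tight Lower Bound for Identifying Modality-Specific Latent Variables in Multi-Modal Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-modal time series model of Cai et al., shared latent variables drive the $n$ latent variables specific to a modality, and the identifiability theory asks the history to influence all $n$ directions. We determine how far this rank requirement can be lowered, for smooth lag-one processes with invertible mixing and known dimensions. Let $d$ count the directions in which the specific state responds to its past, and $r$ the directions through which it influences its future. If $d+r\le n-2$, even subspace identification is impossible, and knowing the latent dynamics does not help. Conversely, for all $1\le d,r\le n$ with $d+r\ge n-1$, we construct an analytic transition whose specific variables are component-wise identifiable against all smooth nonparametric competitors. In our family of gain-modulated recurrent networks with arcsine base noise, almost every network of rank $\rho\ge2$ is identifiable exactly when $\rho\ge(n-1)/2$. Dependency is essential to this saving: if the shared variables do not enter the specific transition, component-wise identification needs $d\ge n-1$.

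## 1 Introduction

Multi-modal time series are often explained by latent variables of two kinds, those shared by all modalities and those specific to one. Cai et al. [1] proposed a generation process in which the shared variables cause the specific ones. They recover the shared block from the pairing of modalities, and the specific variables from changes in the history.

Guarantees of this type rest on full-rank conditions. Assumption A4 of [1] asks for as many independent cross-derivative vectors as there are specific variables, and its component-wise result adopts the stronger variability conditions of [2, 3]. Later work reduces the variability needed by assuming sparse mixing [4], or replaces it with sparsity of a cross-modal causal graph [5]. Appendix A discusses related work further.

Full rank fails whenever the dynamics pass through a bottleneck. For example, a dozen cardiac indicators may carry over in time only through a few aggregates, with gains set by a hormone level that a second sensor also reflects. It is tempting to treat the hormone level as an auxiliary variable. However, it is also an argument of the mixing function, so an estimated model may unmix the indicators differently at each of its values.

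We find the exact limit of such bottlenecks in terms of a *past rank* $d$ and a *future rank* $r$. First, we show that every identifiable model has $d+r\ge n-1$ (Theorem 1). Next, we introduce the **G**ated **A**rcsine **TE**mporal (**GATE**) model and, under explicit nondegeneracy assumptions, describe all of its observationally equivalent specific representations (Theorem 2). GATE is identifiable at every pair of ranks that the bound allows (Corollary 2.1), and for almost all gain-modulated weights when $d\ge2$ (Corollary 2.2). In particular, $d=1$ can suffice when $r\ge n-2$. Without dependency, component-wise identification needs $d\ge n-1$ whatever $r$ is (Corollary 1.1).

## 2 Problem Setup

### 2.1 Data Generation Process

There are $M\ge2$ modalities, shared variables $\mathbf c_t\in\mathbb R^k$ with $k\ge1$, and specific variables $\mathbf s^m_t\in\mathbb R^{n_m}$. We observe
$$\mathbf x^m_t=g_m(\mathbf c_t,\mathbf s^m_t),\qquad t=1,\dots,T,\quad T\ge2,$$
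where $g_m$ is a smooth diffeomorphism onto an observation manifold $\mathcal X_m$. Smooth means $C^\infty$. The latent process is a Markov chain, started at an unobserved time $0$ from an arbitrary law, with transition density
$$q(c'\mid c)\prod_{m=1}^M p_m(s'^m\mid s^m,c'),\qquad p_m(s'\mid s,c')=\prod_{i=1}^{n_m}p_{m,i}(s'_i\mid s,c').\tag{1}$$
All factors are smooth and positive. These are the parent sets of the prior networks in [1, Section 3.2].

We fix one modality, drop its index, and assume that its specific dimension is $n\ge2$. We call it *orthogonal* if $p(s'\mid s,c')$ does not depend on $c'$.

### 2.2 Problem Definition

Consider the $n\times n$ matrix
$$H(s',s,c')=\Big(\frac{\partial^2\log p(s'\mid s,c')}{\partial s'_j\,\partial s_l}\Big)_{j,l}.$$
A state $s$ takes part in an incoming and an outgoing transition, which give two subspaces of $\mathbb R^n$:
$$\mathcal P(c,s)=\operatorname{span}\{\text{columns of }H(s,u,c):u\in\mathbb R^n\},$$
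$$\mathcal F(s)=\operatorname{span}\{\text{rows of }H(u,s,c'):u\in\mathbb R^n,\ c'\in\mathbb R^k\}.$$
The **past rank** is $d=\max\dim\mathcal P(c,s)$, and the **future rank** is $r=\max\dim\mathcal F(s)$.

The rows of $H$ are the vectors in Assumption A4 of [1], so A4 forces $d=n$. We ask which pairs $(d,r)$ are compatible with identifiability.

## 3 GATE: Gated Arcsine Temporal Model

Let $Q=(-1,1)^n$, and let $\alpha$ be the product on $Q$ of arcsine laws, each with density $1/(\pi\sqrt{1-y^2})$. The arcsine law has Laplace transform $I_0$, the modified Bessel function. The GATE transition is
$$p(s'\mid s,c')=\prod_{i=1}^n\frac{\operatorname{sech}(s'_i)\,e^{\eta_i\tanh s'_i}}{\pi I_0(\eta_i)},\qquad \eta=A(c')^\top\lambda(B\tanh s,\,c').\tag{2}$$
Equivalently, $y'=\tanh s'$ has law proportional to $e^{\eta\cdot y'}\alpha(dy')$.

The matrix $B\in\mathbb R^{r\times n}$ compresses the previous state, and the link $\lambda:\mathbb R^r\times\mathbb R^k\to\mathbb R^d$ processes the result. The matrix $A(c')\in\mathbb R^{d\times n}$ then selects the directions that the history can move. The shared transition, the other modalities and the mixing functions are arbitrary.

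One admissible link is
$$\lambda_j(\theta,c)=(\theta_1+c_1\theta_2+\dots+c_1^{r-1}\theta_r)^j,\qquad j=1,\dots,d,\tag{3}$$
where $c_1$ is the first coordinate of $c$. When $d=r=\rho$, we may instead take $\lambda(\theta,c)=\theta$. Choosing $A(c)=A_0\operatorname{diag}(e^{Wc})$, with $W\in\mathbb R^{n\times k}$ and the exponential taken entrywise, then gives
$$\eta=\operatorname{diag}(e^{Wc'})\,A_0^\top B\tanh s.\tag{4}$$
This is a rank-$\rho$ recurrent network, in the spirit of [6], whose gains are set by the shared variables.

## 4 Theoretical Analysis

We first define identifiability, then prove the lower bound, and finally show that GATE attains it.

### 4.1 Subspace and Component-wise Identifiability

An estimated model is *equivalent* to the true one if it follows Section 2.1, has the same dimensions and observation manifolds, and gives the same law of $\mathbf x_{1:T}$. It need not be a GATE model.

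**Lemma 1 (Reduction by Pairing).** *In every equivalent model, $\hat c=\kappa(c)$ and $\hat s=\phi_c(s)$, where $\kappa$ and each $\phi_c$ are diffeomorphisms and $\phi_c(s)$ is jointly smooth. For all $c,c',s,s'$,*
$$\hat p\big(\phi_{c'}(s')\mid\phi_c(s),\kappa(c')\big)\,|\det\nabla\phi_{c'}(s')|=p(s'\mid s,c').\tag{5}$$

A diffeomorphism is *component-wise* if it permutes the coordinates and transforms each separately. The specific variables are **subspace identifiable** if, in every equivalent model, $\phi_c$ does not depend on $c$. They are **component-wise identifiable** if this common map is also always component-wise.

### 4.2 A Lower Bound for Subspace Identifiability

**Theorem 1 (Non-identifiability below the Threshold).** *Suppose that the data follow Section 2.1 and satisfy:*

- *L (Rank Deficit): for some $\ell\le n-2$, we have $\dim(\mathcal P(c,s)+\mathcal F(s))\le\ell$ on a nonempty open set.*

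*Then there is an equivalent model with the same latent process, in which $\phi_c$ is the identity for all large $|c|$, while at some point $\phi_c(s)$ differs from $s$ in at least $n-\ell$ coordinates. In particular, subspace identifiability requires $d+r\ge n-1$.*

**Proof Sketch:** Under L, at least two directions are invisible to both the past and the future. We move probability mass around in those directions by an amount that depends on $c$. Appendix B.2 gives the proof, and that of the next corollary.

**Corollary 1.1 (Orthogonal Models).** *An orthogonal modality with $d\le n-2$ is not component-wise identifiable, whatever its future rank.*

**Discussion:** The two models in Theorem 1 differ only in one mixing function, and they agree for every $T$. Hence no assumption or penalty that concerns only the latent process can separate them. This includes restrictions on the noise law and on the sparsity of the latent graph.

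### 4.3 Component-wise Identifiability at the Threshold

Call a matrix *spread* if any two of its columns are linearly independent. Write $\operatorname{row}(\cdot)$ for the row space, $B_i$ for the $i$-th column of $B$, and
$$D(c)=\begin{pmatrix}A(c)\\B\end{pmatrix}.$$

**Theorem 2 (Exact Indeterminacy of GATE).** *Suppose that the data follow Section 2.1 with transition (2), and assume:*

- *G1 (Regularity): $A$ is real analytic and has rank $d$ everywhere, $B$ has rank $r$, and $\lambda$ is smooth. For each $c$, the set $\lambda(BQ,c)$ lies in no affine hyperplane. The map $\theta\mapsto\lambda(\theta,\cdot)$ is injective on $BQ$.*
- *G2 (Distinct Components): the columns of $B$ are nonzero, $B_i\ne\pm B_j$ for $i\ne j$, and $D(c)$ is spread for some $c$.*
- *G3 (Coverage): at least one of the following holds.*
  - *(a) $A(c)$ is spread for some $c$, and no nonzero polynomial vanishes on $\bigcup_c\operatorname{row}A(c)$.*
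  - *(b) The subspaces $\operatorname{row}A(c)\cap\operatorname{row}B$, for $c\in\mathbb R^k$, span $\operatorname{row}B$.*

*Then the past and future ranks are $d$ and $r$, and the following hold.*

1. *The maps $\phi_c$ of equivalent models are exactly those of the form*
$$\phi_c=\xi^{-1}\circ\psi_c\circ\tanh.\tag{6}$$
*Here $\xi:\mathbb R^n\to Q$ is component-wise and independent of $c$, and $\psi_c$ is a smooth family of $\alpha$-preserving diffeomorphisms of $Q$ with $D(c)\psi_c(y)=D(c)y$. In particular, the specific transition law is identified up to $\kappa$ and a component-wise change of variables.*
2. *If $\operatorname{rank}D(c)\ge n-1$ for some $c$, the specific variables are component-wise identifiable. Otherwise they are not even subspace identifiable.*

**Proof Sketch:** The proof is in Appendices B.3 and B.4. The future shows that $B\tanh s$ is the same function of $\hat s$ at every $c$. The past shows that $A(c)\tanh s$ is a sum of functions of the single coordinates $\hat s_j$. Comparing different values of $c$, we deduce that $B\tanh s$ is such a sum too. This gives $d+r$ additive statistics at each $c$, although the history supplies only $d$. Indecomposability of the arcsine law then matches each $\hat s_j$ with one true coordinate. At rank $n-1$ a reflection along lines remains, and we show that it cannot be a diffeomorphism.

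**Discussion of the Assumptions:** The rank inequality alone is not sufficient. If $B_i=0$, replacing $s_i$ by $s_i+c_1$ gives an equivalent model, even when $d=n$. G2 excludes this. The next two corollaries verify G1–G3 in concrete families.

**Corollary 2.1 (The Bound Is Tight).** *Let $k\ge1$, $n\ge2$ and $1\le d,r\le n$. The following are equivalent:*

- *$d+r\ge n-1$;*
- *some model with ranks $(d,r)$ has subspace identifiable specific variables;*
- *some model with ranks $(d,r)$ has component-wise identifiable specific variables.*

*When they hold, an example is GATE with link (3), $A(c)_{ji}=i^{\,c_1+j-1}$ and $B_{ai}=i^{\,a}$.*

**Corollary 2.2 (Generic Gain-Modulated Networks).** *Let $2\le d\le n$, $1\le r\le n$ and $A(c)=A_0\operatorname{diag}(e^{Wc})$. Use link (3), or $\lambda(\theta,c)=\theta$ if $d=r$. For Lebesgue-almost every $(A_0,W,B)$, Theorem 2 applies, and the specific variables are component-wise identifiable if and only if $d+r\ge n-1$.*

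Both corollaries are proved in Appendix B.5.

### 4.4 Relationships between Dependency and Identifiability

For the rank-$\rho$ network (4) with $\rho\ge2$, the results compare as follows.

| Setting | Rank |
|---|---|
| Required by Assumption A4 of [1] | $\rho=n$ |
| Necessary for component-wise identification when $W=0$ | $\rho\ge n-1$ |
| Necessary and sufficient for almost all $(A_0,W,B)$ | $\rho\ge(n-1)/2$ |

Dependency can therefore help identification. In an orthogonal model, the estimated transition can absorb any fixed distortion that the past does not detect. In GATE, the shared variables change the directions that the past probes, while the estimated model must use one summary of its state for all of them.

## 5 Conclusion

In the dependent lag-one process, the modality-specific variables can be identified only if the past and future ranks add up to at least $n-1$. Every such pair of positive ranks is realized by a component-wise identifiable model. The full-rank requirement can thus be roughly halved in gain-modulated networks, and no assumption on the latent process can lower the total further.

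## Appendix A. Related Works

### A.1 Identifiability of Multi-modal and Temporal Models

Identification of a shared block from paired views is well established [1, 7], and Lemma 1 follows the argument of [1]. We use no other result of that paper.

Component-wise theorems typically assume $2n$ independent variations [2, 3], or at least $n$ in exponential families [8]. For static independent sources, Wendong et al. [9] show that $n-1$ single-source interventions suffice and that $n-2$ do not. Corollary 1.1 is a temporal counterpart of their negative result, included for comparison.

Li, Zhang and Zheng [10] use the row and column *supports* of the transition cross-Hessian to identify which coordinates receive and transmit influence, under span and minimality assumptions. We use its row and column *ranks*, and our networks may be fully connected. We know of no earlier result that identifies all specific components under unrestricted smooth mixing with past rank below $n-1$.

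### A.2 Techniques

Measure-preserving flows give counterexamples in [11], and flows along level sets of density ratios appear in [12]. Theorem 1 applies that idea to both directions of time.

Indecomposability of the arcsine law is classical, as is the study of convolution factors through zeros of entire functions [13]. Lemma 3 resembles uniqueness in overcomplete linear ICA [14], except that the competing summands may be arbitrary smooth curves. Step 3 of Appendix B.4 uses the moment argument behind the sharp Cramér–Wold theorem [15].

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Each $h_m=\hat g_m^{-1}\circ g_m$ is a diffeomorphism. Under the estimated model, the shared blocks of $\hat g_m^{-1}(\mathbf x_1^m)$ agree almost surely over $m$. The same therefore holds under the true model.

The latent state at time $1$ has a positive density. By continuity, the shared blocks of $h_m(c,s^m)$ and $h_{m'}(c,s^{m'})$ agree for all arguments, so they equal a function $\kappa(c)$. The same argument applies to the inverses. Hence $\kappa$ and every $\phi_c$ are diffeomorphisms.

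Now compute, in both models, the conditional density of $\hat{\mathbf s}_2$ given $\hat{\mathbf c}_2$ and the latent state at time $1$. This gives (5) almost everywhere, and continuity gives it everywhere. ∎

### B.2 Proof of Theorem 1 and Corollary 1.1

Define
$$R(s',s,c')=\log\frac{p(s'\mid s,c')\,p(0\mid0,c')}{p(s'\mid0,c')\,p(0\mid s,c')},$$
so that
$$p(\cdot\mid s,c')\propto p(\cdot\mid0,c')\,e^{R(\cdot,s,c')}.\tag{7}$$
The function $R$ has cross-Hessian $H$ and vanishes when $s=0$ or $s'=0$. Integrating and differentiating in $u$ shows that
$$\mathcal P(c,s)=\operatorname{span}_u\nabla_sR(s,u,c),\qquad\mathcal F(s)=\operatorname{span}_{u,c'}\nabla_sR(u,s,c').\tag{8}$$
Let $\mathcal G$ consist of the functions $(c,s)\mapsto R(s,u,c)$ and $(c,s)\mapsto R(u,s,c')$, for all $u,c'$.

Choose $(c^*,s^*)$ in the given open set at which $\dim(\mathcal P+\mathcal F)$ is maximal. After decreasing $\ell$, we may assume that this dimension is $\ell$. Pick $f_1,\dots,f_\ell\in\mathcal G$ whose $s$-gradients form a basis of $\mathcal P+\mathcal F$ there. By maximality, they form a basis at all nearby points.

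The orthogonal complement at $(c^*,s^*)$ has dimension $n-\ell\ge2$, so it contains a vector $v$ with at least $n-\ell$ nonzero entries. Choose linear functions $w_1,\dots,w_{n-\ell}$ of $s$ that are coordinates on this complement, with $w(v)=(1,0,\dots,0)$. Then $(c,f,w)$ are coordinates on a box around $(c^*,s^*)$, and $\partial_{w_1}=v$ at that point. On the box, every function in $\mathcal G$ is independent of $w$.

Let $\varrho(c,f,w)$ be the density of $p(\cdot\mid0,c)$ in the coordinates $(f,w)$. Take a smooth function $\beta$, compactly supported in the box, with $\partial_{w_1}\beta=0$ and $\partial_{w_2}\beta=1$ at $(c^*,s^*)$. Set
$$X=\varrho^{-1}\big((\partial_{w_2}\beta)\,\partial_{w_1}-(\partial_{w_1}\beta)\,\partial_{w_2}\big),$$
extended by zero. Let $\Phi(c,s)=(c,\phi_c(s))$ be its flow for a small positive time. It is the identity outside a compact set, and it changes at least $n-\ell$ coordinates at $(c^*,s^*)$.

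Since $\operatorname{div}(\varrho X)=0$, the map $\phi_c$ preserves the measure $p(\cdot\mid0,c)$. It also preserves every function in $\mathcal G$. By (7), it therefore preserves every measure $p(\cdot\mid u,c)$, and
$$p(\cdot\mid\phi_c(s),c')=p(\cdot\mid s,c')\quad\text{for all }c,c',s.$$
Applying $\Phi$ at all times $t\ge1$ thus leaves the law of the latent trajectory unchanged. Replacing $g$ by $g\circ\Phi^{-1}$ gives the required model. Finally, if $d+r\le n-2$, then L holds with $\ell=d+r$. ∎

For Corollary 1.1, omit $c$ and run the construction with only the functions $s\mapsto R(s,u)$. We obtain a diffeomorphism $\phi\neq\mathrm{id}$ that is the identity outside a compact set and preserves every $p(\cdot\mid u)$. The process $\phi(\mathbf s_t)$ has transition density $p(\hat s'\mid\phi^{-1}(\hat s))$, which is of the form (1). A component-wise map of $\mathbb R^n$, $n\ge2$, that is the identity outside a compact set is the identity. So $\phi$ is not component-wise. ∎

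### B.3 Rigidity of the Arcsine Law

In this subsection, $D\in\mathbb R^{m\times n}$ is a fixed spread matrix with columns $D_i$. For each $i$, choose $\omega^i\in\mathbb R^m$ with
$$\omega^i\cdot D_i=0,\qquad\omega^i\cdot D_j\ne0\quad(j\ne i).$$
This is possible because $D_i^\perp$ is not a finite union of proper subspaces. Put $\sigma^i_j=\operatorname{sign}(\omega^i\cdot D_j)$ for $j\ne i$.

**Lemma 2 (Edges).** *There is a constant $C$ such that, for every $i$ and all $y,\tilde y\in[-1,1]^n$ with $Dy=D\tilde y$,*
$$|y-\tilde y|\le C\sum_{j\ne i}|y_j-\sigma^i_j|.$$

*Proof.* The quantity
$$\sum_{j\ne i}|\omega^i\cdot D_j|\,|y_j-\sigma_j^i|=\sum_{j\ne i}|\omega^i\cdot D_j|-\omega^i\cdot Dy$$
is the same for $y$ and $\tilde y$. This bounds $|y_j-\tilde y_j|$ for $j\ne i$. The identity $D_i(y_i-\tilde y_i)=-\sum_{j\ne i}D_j(y_j-\tilde y_j)$ bounds the remaining coordinate. ∎

Call a function on $\mathbb R^n$ *additive* if it is a sum of functions of single coordinates.

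**Lemma 3 (Unique Summands).** *Let $\mu$ be a product probability measure on $\mathbb R^n$ with a smooth positive density. Let $\chi:\mathbb R^n\to Q$ be a diffeomorphism such that $\chi_*\mu=\alpha$ and $D\chi$ is additive. Then there is a component-wise diffeomorphism $\xi:\mathbb R^n\to Q$ with $\xi_*\mu=\alpha$ and $D\xi=D\chi$.*

*Proof.* Since $D\chi$ is bounded and has mean zero, we can write $D\chi(x)=\sum_j\gamma_j(x_j)$ with $\gamma_j$ smooth, bounded and of mean zero. The vectors $V_j=\gamma_j(x_j)$ are independent under $\mu$. Their Laplace transforms $L_j(\omega)=\mathbb Ee^{\omega\cdot V_j}$ are entire of exponential type, and
$$\prod_{j=1}^nL_j(\omega)=\prod_{i=1}^nI_0(D_i\cdot\omega),\qquad\omega\in\mathbb C^m.\tag{9}$$
We use the product formula $I_0(z)=\prod_{l\ge1}(1+z^2/\zeta_l^2)$, where $0<\zeta_1<\zeta_2<\cdots$ and $\sum_l\zeta_l^{-2}<\infty$ [16, Chapter XV].

**Step 1: distributing the zeros.** The product (9) vanishes on each complex hyperplane $D_i\cdot\omega=\sqrt{-1}\,\zeta_l$. Entire functions on a hyperplane form an integral domain, so some $L_j$ vanishes identically on it. That $L_j$ also vanishes on the conjugate hyperplane. Assign $(i,l)$ to one such $j$, and put
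$$f_{ij}(z)=\prod_{l:\ (i,l)\text{ assigned to }j}(1+z^2/\zeta_l^2).$$
As $D$ is spread, for almost every real $\omega$ the numbers $\zeta_l/|D_i\cdot\omega|$ are finite and distinct. On the complex line through such an $\omega$, the product (9) has only simple zeros. Hence $z\mapsto L_j(z\omega)$ has exactly the zeros assigned to $j$, all simple.

This function has order at most one, with value $1$ and derivative $0$ at the origin. Hadamard's factorization theorem, with conjugate zeros paired, gives
$$L_j(\omega)=\prod_if_{ij}(D_i\cdot\omega).\tag{10}$$
By continuity, (10) holds for all real $\omega$.

**Step 2: each $f_{ij}$ is a Laplace transform.** Choose $e$ with $D_i\cdot e=1$. Reweight the law of $V_j$ in proportion to $\exp(t\omega^i\cdot V_j)$, and let $U_t$ be $e\cdot V_j$ centered under this law. The variables $U_t$ are uniformly bounded. By (10), their log-Laplace transforms satisfy $K_t(0)=K_t'(0)=0$ and, for real $z$,
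$$K_t''(z)=(\log f_{ij})''(z)+\sum_{a\ne i}(D_a\cdot e)^2\,(\log f_{aj})''\big(D_a\cdot(t\omega^i+ze)\big).$$
For real $u$ we have $|(\log f_{aj})''(u)|\le\sum_l2/(\zeta_l^2+u^2)$, which tends to $0$ as $|u|\to\infty$. So $K_t\to\log f_{ij}$ locally uniformly as $t\to\infty$. Any subsequential weak limit of $U_t$ is bounded and centered, and has Laplace transform $f_{ij}$.

**Step 3: indecomposability.** We include a proof of this classical fact. Suppose that an arcsine variable is $Y=U+V$, with $U,V$ independent and nonconstant. Let $u_\pm,v_\pm$ be the endpoints of their supports. Then $u_\pm+v_\pm=\pm1$, while $u_-+v_+$ and $u_++v_-$ lie in $(-1,1)$. Independence gives
$$\begin{aligned}
\mathbb P(Y\le-1+\epsilon)\,\mathbb P(Y\ge1-\epsilon)
&\le\mathbb P(U\le u_-+\epsilon)\,\mathbb P(V\le v_-+\epsilon)\,\mathbb P(U\ge u_+-\epsilon)\,\mathbb P(V\ge v_+-\epsilon)\\
&\le\mathbb P(|Y-u_--v_+|\le\epsilon)\,\mathbb P(|Y-u_+-v_-|\le\epsilon).
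\end{aligned}$$
The left side is of order $\epsilon$ and the right side is $O(\epsilon^2)$, a contradiction.

Since $\prod_jf_{ij}=I_0$, for each $i$ one of the $f_{ij}$ equals $I_0$ and the others equal $1$. By (10), $V_j$ has the law of $\sum_{i\in N_j}D_iY_i$, where $Y\sim\alpha$ and the sets $N_1,\dots,N_n$ are disjoint with union $\{1,\dots,n\}$.

If $|N_j|\ge2$, some linear image of $V_j$ in $\mathbb R^2$ has a density. This is impossible, because $V_j$ lies on a smooth curve. So every $N_j$ is a singleton. Relabel the $x_j$ so that $N_j=\{j\}$. By continuity, $\gamma_j(x_j)=D_j\xi_j(x_j)$, where $\xi_j:\mathbb R\to[-1,1]$ is smooth and has the arcsine law under $\mu$. Thus $D\xi=D\chi$.

**Step 4: no $\xi_i$ has a critical point.** Suppose that $\xi_i'(b)=0$. Then $\mathbb P(|\xi_i-\xi_i(b)|\le\epsilon)$ is at least a constant times $\sqrt\epsilon$ for small $\epsilon$. The arcsine density is locally bounded on $(-1,1)$, so $\xi_i(b)=\pm1$.

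The law has no atoms, so $\xi_i$ is nonconstant on each side of $b$. Hence there are $b_-<b<b_+$ with $\xi_i(b_-)=\xi_i(b_+)\ne\xi_i(b)$. Fix the other coordinates so that $|\xi_j(x_j)-\sigma^i_j|\le\epsilon$, and let $x^\pm$ be the resulting points with $i$-th coordinate $b_\pm$.

These points lie in one level set of $D\xi=D\chi$. That set is connected, being the preimage under $\chi$ of a convex set. It therefore contains a point with $i$-th coordinate $b$. Lemma 2 gives $|\xi_i(b)-\xi_i(b_+)|\le Cn\epsilon$, which is false for small $\epsilon$.

Each $\xi_i$ thus has a nonvanishing derivative and range $(-1,1)$, so it is a diffeomorphism. ∎

**Lemma 4 (No Reflection).** *If $\operatorname{rank}D\ge n-1$, the only $\alpha$-preserving diffeomorphism $\psi$ of $Q$ with $D\psi(y)=Dy$ is the identity.*

*Proof.* The case of rank $n$ is immediate. Otherwise let $v$ span $\ker D$, and write $\psi(y)=y+\tau(y)v$. The map $\psi$ sends each chord $(y+\mathbb Rv)\cap Q$ onto itself, with derivative $1+\partial_v\tau=\det\nabla\psi$. This derivative has constant sign on $Q$. Let $a$ be the density of $\alpha$. The identity $a(\psi(y))\,|\det\nabla\psi(y)|=a(y)$ shows that $\psi$ preserves the measure $a(y+tv)\,dt$ on *every* chord.

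Suppose that the sign is positive. Then $\psi$ is the identity on each chord of finite mass. By Fubini's theorem almost every chord has finite mass, so $\psi=\mathrm{id}$.

Suppose that the sign is negative. Then $\psi$ exchanges the two ends of each chord. Since $D$ is spread, $v$ has at least three nonzero entries. After permuting and reflecting coordinates, assume that $v_1,v_2,v_3>0$. For small $\epsilon>0$, the points
$$(1,1,-1+\epsilon,0,\dots,0)-tv,\qquad0<t<\epsilon/v_3,$$
form a chord. Along it, $a$ is of order $1/t$ at one end and of order $(\epsilon/v_3-t)^{-1/2}$ at the other. The first end has infinite mass and the second has finite mass, so they cannot be exchanged. ∎

### B.4 Proof of Theorem 2

**Step 0: the ranks.** For (2), with $y=\tanh s$ and $y'=\tanh s'$,
$$R(s',s,c')=\big(\lambda(By,c')-\lambda(0,c')\big)\cdot A(c')y'.$$
Let $J(s)=\operatorname{diag}(\operatorname{sech}^2s_i)$. By (8) and G1,
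$$\mathcal P(c,s)=J(s)\operatorname{row}A(c),\qquad\mathcal F(s)=J(s)B^\top\operatorname{span}_{j,c'}\nabla_\theta\lambda_j(By,c').\tag{11}$$
So the past rank is $d$. The last span has dimension $r$ somewhere. Otherwise, near a point where its dimension is maximal, the constant rank theorem would give a curve on which every $\lambda_j(\cdot,c')$ is constant, contrary to G1. So the future rank is $r$.

Now fix an equivalent model, and put
$$\chi_c=\tanh\circ\,\phi_c^{-1},\qquad\mu_c=(\chi_c^{-1})_*\alpha.$$

**Step 1: the future gives one summary for all $c$.** Suppose that $\phi_c(s)=\phi_{\tilde c}(\tilde s)$. By (5), $p(\cdot\mid s,c')=p(\cdot\mid\tilde s,c')$ for all $c'$. By G1, $B\tanh s=B\tanh\tilde s$. Therefore
$$\Theta:=B\chi_c\quad\text{does not depend on }c.\tag{12}$$

**Step 2: the past gives additivity.** Fix the current shared value $c$. By (2) and (5), for each $\theta\in BQ$ the measure
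$$\exp\big(\lambda(\theta,c)\cdot A(c)\chi_c\big)\,\mu_c$$
is proportional to an estimated transition law, which has a product density. Taking log-ratios shows that $(\lambda(\theta,c)-\lambda(0,c))\cdot A(c)\chi_c$ is additive. These differences span $\mathbb R^d$ by G1, so $A(c)\chi_c$ is additive. Dividing out the exponential factor shows that $\mu_c$ is a product measure with a smooth positive density.

**Step 3: $\Theta$ is additive.** Assume G3(b). Whenever $B^\top b\in\operatorname{row}A(c)$ for some $c$, the function $b\cdot\Theta=(B^\top b)\cdot\chi_c$ is additive by Step 2. Such vectors $b$ span $\mathbb R^r$, which proves the claim.

Assume instead G3(a). By analyticity, $A(c)$ is spread for almost every $c$. For each such $c$, Lemma 3 gives a component-wise $\xi_c$ with
$$(\xi_c)_*\mu_c=\alpha,\qquad A(c)\xi_c=A(c)\chi_c.$$
Label $c$ by the permutation of $\xi_c$, the orientations of its coordinates, and the signs $\sigma^i_j$ chosen for $A(c)$ in Appendix B.3. There are finitely many labels, so one label is shared by a set $E$ that is not Lebesgue-null. Relabel the estimated coordinates so that the permutation on $E$ is the identity.

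We first show that $\xi_c$ is the same for all $c\in E$. Fix $i$ and $\hat s_i$. For each $j\ne i$, send $\hat s_j$ to the end of $\mathbb R$ at which $\xi_{c,j}\to\sigma^i_j$. This end is the same for all $c\in E$. Lemma 2 gives $\chi_c(\hat s)-\xi_c(\hat s)\to0$, and hence
$$\Theta(\hat s)\longrightarrow B_i\,\xi_{c,i}(\hat s_i)+\sum_{j\ne i}B_j\sigma^i_j.$$
The left side does not depend on $c$, and $B_i\ne0$. Thus $\xi_c$ is a single map $\xi$ on $E$.

Next put $\Delta(y)=\Theta(\xi^{-1}(y))-By$, a bounded continuous function on $Q$. For $N\ge0$, define the vector of polynomials
$$P_N(\omega)=\int\Delta(y)\,(\omega\cdot y)^N\,d\alpha(y).$$
If $c\in E$ and $\omega\in\operatorname{row}A(c)$, then $\omega\cdot\xi=\omega\cdot\chi_c$. Both $\xi$ and $\chi_c$ push $\mu_c$ to $\alpha$, so
$$\int\Theta(\xi^{-1}(y))(\omega\cdot y)^N\,d\alpha=\int B\chi_c\,(\omega\cdot\chi_c)^N\,d\mu_c=\int By\,(\omega\cdot y)^N\,d\alpha.$$
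Hence $P_N(\omega)=0$. For each $b\in\mathbb R^d$, the analytic function $c\mapsto P_N(A(c)^\top b)$ vanishes on the non-null set $E$, so it vanishes everywhere. By G3(a), $P_N\equiv0$.

Thus $\Delta$ is orthogonal to every monomial in $L^2(\alpha)$. It follows that $\Delta=0$, so $\Theta=B\xi$ is additive.

**Step 4: the indeterminacy.** By Steps 2 and 3, $D(c)\chi_c$ is additive for every $c$. By G2 and analyticity, $D(c)$ is spread on a dense open set $U$. For $c\in U$, apply Lemma 3 to $D(c)$, and again call the resulting map $\xi_c$. It satisfies
$$(\xi_c)_*\mu_c=\alpha,\qquad D(c)\xi_c=D(c)\chi_c,$$
and in particular $B\xi_c=\Theta$.

The last identity determines $\xi_c$. Suppose that its $i$-th output depends on $\hat s_j$. As $\hat s_j$ crosses $\mathbb R$, the total increment of $\Theta$ is $\pm2B_i$, which determines $i$ by G2. Then $\partial_j\Theta=B_i\xi_{c,i}'$ determines $\xi_{c,i}$ up to a constant, and the range $(-1,1)$ fixes the constant. So $\xi_c$ is a single map $\xi$ on $U$.

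Put $\psi_c=\xi\circ\chi_c^{-1}$. For $c\in U$, it preserves $\alpha$ and satisfies $D(c)\psi_c(y)=D(c)y$. Both properties extend to all $c$ by continuity of $\psi_c$ and its Jacobian. This proves (6).

Conversely, let $\psi_c$ be any family as in the theorem, and write $\mathbf y_t=\tanh\mathbf s_t$. Since $\psi_c$ preserves $\alpha$ and $A(c)y$, it preserves each transition law of $\mathbf y_t$ at shared value $c$. Since it preserves $By$, it does not change the next transition. So $\psi_{\mathbf c_t}(\mathbf y_t)$ has the same transition law as $\mathbf y_t$. Applying a component-wise $\xi^{-1}$ and adjusting $g$ gives an equivalent model. This completes part 1.

**Step 5: the threshold.** Suppose that $\operatorname{rank}D(c)\ge n-1$ for some $c$. By analyticity, this holds on a dense subset of $U$. There Lemma 4 gives $\psi_c=\mathrm{id}$, and continuity extends this to all $c$. So $\phi_c=\xi^{-1}\circ\tanh$ is component-wise and independent of $c$.

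Otherwise, (11) shows that $\mathcal P(c,s)+\mathcal F(s)\subseteq J(s)\operatorname{row}D(c)$ has dimension at most $n-2$ everywhere, and Theorem 1 applies. ∎

### B.5 Proof of Corollaries 2.1 and 2.2

When $B$ has rank $r$, the set $BQ$ is open, and the link $\lambda(\theta,c)=\theta$ satisfies G1. So does link (3). For fixed $c$, its values contain an arc of the moment curve $(z,\dots,z^d)$, and the polynomial $\lambda_1(\theta,\cdot)$ determines $\theta$.

*Corollary 2.1.* Component-wise identifiability implies subspace identifiability, which implies $d+r\ge n-1$ by Theorem 1. It remains to check the example.

A square generalized Vandermonde matrix $(x_i^{e_j})$, with distinct positive $x_i$ and distinct real $e_j$, is nonsingular. So $A(c)$ has rank $d$ and $B$ has rank $r$. At $c_1=1/2$, the $d+r\ge2$ exponents in $D(c)$ are distinct, so $D(c)$ is spread and has rank $\min(n,d+r)$. The first row of $B$ is $(1,\dots,n)$, which completes G2. For $a=1,\dots,r$, the first row of $A(c)$ at $c_1=a$ is the $a$-th row of $B$, which gives G3(b). Theorem 2 applies. ∎

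*Corollary 2.2.* Outside a null set of parameters:

- $A_0$ is spread and has rank $d$;
- $B$ has rank $r$, and its columns are nonzero and distinct up to sign;
- $D(0)$ has rank $\min(n,d+r)$;
- the entries $w_1,\dots,w_n$ of the first column of $W$ are linearly independent over $\mathbb Q$.

Then G1 and G2 hold. For G3(a), choose $a\in\operatorname{row}A_0$ with no zero entry. The vector $(a_ie^{w_it})_i$ lies in $\operatorname{row}A(t,0,\dots,0)$. If a polynomial $\sum_\nu P_\nu\omega^\nu$ vanishes on all the row spaces, then
$$\sum_\nu P_\nu\,a^\nu e^{(\nu\cdot w)t}=0\quad\text{for all }t.$$
The exponents $\nu\cdot w$ are distinct, so every $P_\nu$ is zero. Theorem 2 applies, with $\max_c\operatorname{rank}D(c)=\min(n,d+r)$. ∎

## Appendix C. Limitation

The lower bound covers every model of Section 2.1. The positive results require the true transition to be a GATE transition, and their proof uses the arcsine base law. We do not claim the same generic behaviour for other noise laws, or for $d=1$, where we give explicit examples only.

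The estimated model must respect the parent sets in (1). If it may also use edges $\mathbf c_{t-1}\to\mathbf s_t$, then adding $c_1$ to every specific coordinate always gives an equivalent model. The positive results use the law of two consecutive frames. All results concern exact population laws and give no sample complexity, and the shared variables are identified only as a block.
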